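# Parity Games of Small Interaction Rank and Near-Linear-Time Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interaction graph of a parity game records which vertices of opposite players are joined by an arc, in either direction. Let $k$ be the largest order of a non-singular triangular submatrix of its biadjacency matrix. We give a Las Vegas algorithm that solves games of size $m$, with priorities on their $n$ vertices, in expected time $m\,((k+2)\log n)^{O(1)}$. This is near-linear for tournaments, for joins of any number of games with bounded $k$, and for all games on almost every undirected graph. The algorithm uses the sparse search theorem of Asadi, Chatterjee, Ibsen-Jensen and Totzke as a subroutine.

## 1 Introduction

In a parity game two players build an infinite walk in a digraph whose vertices carry priorities. One of them wants the largest priority seen infinitely often to be even, and the other wants it to be odd. These games are the combinatorial core of model checking for the modal $\mu$-calculus.

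After the quasi-polynomial algorithm of Calude et al. [4], a search procedure of OpenAI [20] has recently placed parity games in P. The degree of the polynomial is large: Comin [7], using an algorithm of Hajiaghayi and Mittal, obtains $O(m+n^{41})$ operations. It therefore remains to understand which graphs make parity games easy, where *easy* now means solvable in about the time needed to read them.

Dittmann, Kreutzer and Tomescu [8] showed that many arcs between the vertices of the two players make a game easier, whichever way these arcs point. They solve games on tournaments in time $O(n^4)$ and on orientations of complete bipartite graphs in time $O(n^5)$. In their bounds, every further join costs a factor $n^2$ and every added vertex a factor $n$.

In this paper we explain these cases by a single parameter, the *interaction rank* $k$. It is at most 1 for tournaments and at most $n/2$ for every game. It does not depend on the priorities, on the directions of the arcs, or on the arcs between vertices of the same player. Our main result, Theorem 3.3, is a Las Vegas algorithm that computes the winning regions in expected time
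$$m\,((k+2)\log n)^{O(1)}.$$
The exponent is an absolute constant. The algorithm needs neither $k$ nor a decomposition.

In particular, expected time $m\log^{O(1)}n$ suffices for the following games, with arbitrary owners and priorities:

- games on biorientations of complete or complete multipartite graphs;
- joins of any number of games of polylogarithmic interaction rank, even after adding polylogarithmically many vertices;
- all games on all biorientations of $G$, for almost every undirected graph $G$.

A slightly more general form of the theorem gives the same bound for digraphs whose adjacency matrix has polylogarithmic rank over some field.

Earlier algorithms for restricted games treat bounded tree-width [18], DAG-width [3] and clique-width [19]. All three are unbounded on tournaments. Closer to our parameter are the distance to a tournament, studied by Gajarský et al. [10], and the number $s$ of vertices of one player, for which Mnich, Röglin and Rösner [17] obtain time $(d+s)^{O(\sqrt s)}\cdot O(dnm)$ with $d$ priorities. Each of these two parameters bounds the interaction rank.

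The proof cuts plays into pieces that can be optimised in near-linear time. The winning regions are then determined by a fixed point, which is in turn determined by at most $k$ unknown vertices. We find these by Clarkson's sampling method [6], and call the search procedure of [1, 20] only on small samples. We use that procedure as a black box, in the form proved in the preprint [1]. Our exponent inherits its large degree, so we obtain no improvement for unrestricted games.

## 2 Preliminaries

A *biorientation* of an undirected graph replaces each edge by one or both of the corresponding arcs. We work on a word RAM, and a priority fits into one word. A *Las Vegas* algorithm is a randomised algorithm whose answer is always correct.

**Definition 2.1.** *Let $H$ be a bipartite graph. A triangular matching of size $\ell$ consists of vertices $x_1,\dots,x_\ell$ on the first side and $y_1,\dots,y_\ell$ on the second such that $x_iy_i$ is an edge for all $i$, and $x_iy_j$ is not an edge for $i<j$. The triangular rank $\operatorname{tr}(H)$ is the largest size of a triangular matching.*

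These are the uniquely restricted matchings of [12]. We use two algorithmic tools.

An integer is *$(J,K)$-sparse* if it is a sum of at most $K$ terms $\pm2^c$ with $0\le c\le J$. We store such sums as lists of signs and binary exponents. They can be added and compared in time polynomial in the length of the lists [1].

Let $L:\mathbb Z^N\to\{-1,1\}^N$. A pair $(h,b)\in\{-1,1\}\times\mathbb Z^N$ is *consistent* with $L$ if, for all $p\in\mathbb Z^N$ and all $i$,
$$h(b_i-p_i)=\max_j h(b_j-p_j)\ge0\quad\text{implies}\quad L_i(p)=h.$$

**Theorem 2.2 ([1, Theorem 2.5], based on [20]).** *There is a deterministic algorithm that, given $N,J,K$ and query access to $L$, returns $p\in\mathbb Z^N$ with the following property. For every consistent pair $(h,b)$ whose entries $b_i$ are $(J,K)$-sparse, $h(b_i-p_i)\le0$ holds for all $i$. The queries and the output are written as sums of signed powers of two. Their lengths, the number of queries and the running time are polynomial in $N$, $K$ and $\log(J+2)$.*

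**Theorem 2.3 ([2]).** *In a digraph with $n$ vertices and size $m$ undergoing arc deletions, a Las Vegas data structure answers in constant time whether a given vertex can reach a fixed vertex. Its total expected update time is $O(m\log^4n)$.*

## 3 Parity Games

### 3.1 Basic Definitions and Results

We follow the notation of [8]. A *parity game* $P=(V,V_\circ,V_\square,E,\Omega)$ consists of a digraph $(V,E)$, a partition $V=V_\circ\cup V_\square$ and priorities $\Omega:V\to\mathbb N$. We put $n=|V|\ge2$ and $m=|V|+|E|$.

The owner of the current vertex chooses the next arc, and loses if there is none. Even numbers *favour* Player $\circ$ (she) and odd numbers favour Player $\square$ (he). An infinite play is won by the player favoured by the largest priority occurring infinitely often. The opponent of Player $i$ is $\bar i$.

The winning regions $W_\circ$ and $W_\square$ partition $V$, and each player has one positional strategy that wins on all of that player's region [21]. The attractor $\operatorname{attr}_i(U)$ is the set from which Player $i$ can force a visit to $U$ or to a dead end of the opponent. It is computable in linear time. If $U\subseteq W_i$, then $\operatorname{attr}_i(U)\subseteq W_i$, and deleting this attractor changes the winner of no other vertex.

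A cycle is *good* for Player $i$ if its largest priority favours $i$. If all simple cycles of a finite digraph are good for $i$, then $i$ wins every infinite walk in it.

### 3.2 The Interaction Rank

**Definition 3.1.** *The interaction graph $I(P)$ is the bipartite graph with sides $V_\square$ and $V_\circ$ in which $xy$ is an edge if $(x,y)\in E$ or $(y,x)\in E$. The interaction rank of $P$ is $\operatorname{tr}(I(P))$.*

A subgraph of $I(P)$ can have smaller triangular rank, and the proof allows us to use one.

**Definition 3.2.** *A guard of $P$ is a spanning subgraph $H$ of $I(P)$ such that every simple cycle of $P$ meeting both $V_\circ$ and $V_\square$ contains an arc $(x,y)$ with $x\in V_\square$ and $xy\in E(H)$.*

The graph $I(P)$ itself is always a guard. We can now state the main theorem.

**Theorem 3.3.** *There are a constant $c$ and a Las Vegas algorithm that, given a parity game $P$ and a guard $H$, computes the winning regions of $P$ in expected time $O\big(m\,((k+2)\log n)^c\big)$, where $k=\operatorname{tr}(H)$ is not part of the input. In particular, every parity game of interaction rank $k$ can be solved within this bound.*

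The proof occupies the rest of this section and Sections 4 and 5.

### 3.3 A Normal Form

Call $P$ *reduced* if it has no dead ends and, for both players $i$, no cycle inside $V_i$ is good for $i$.

**Lemma 3.4.** *In time $O(m\log n)$, solving $P$ can be reduced to solving a reduced induced subgame of $P$.*

*Proof.* Let $U$ be the union of those strong components of the digraph induced by $V_\circ$ that contain a cycle good for $\circ$. The emptiness test for parity automata in [16] finds $U$ in time $O(m\log n)$. We have $U\subseteq W_\circ$, so we delete $\operatorname{attr}_\circ(U)$. Then we do the same for Player $\square$.

After the first deletion every vertex of $\square$ has a successor. After the second every vertex of $\circ$ has one, and the surviving vertices of $\square$ have lost none. Deletions create no cycles. □

The restriction of a guard to an induced subgame is a guard of no larger triangular rank. From now on we assume that $P$ is reduced. We also renumber the priorities, keeping their order and parity, so that they lie in $\{2,\dots,d\}$ for an even $d=O(n)$.

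Next we move the priorities to the arcs. Let $\pi(u,v)$ be the largest of the following numbers:

- $2$ if $u\in V_\circ$, and $1$ if $u\in V_\square$;
- $\Omega(u)$, if it favours the owner of $u$;
- $\Omega(v)$, if it does not favour the owner of $v$.

Every visit to a vertex is charged either to the arc entering it or to the arc leaving it. Hence cycles and infinite plays keep their winners, and we use only $\pi$ below. The purpose of this choice is that
$$\text{arcs from }V_\square\text{ to }V_\circ\text{ have odd priority, and arcs from }V_\circ\text{ to }V_\square\text{ have even priority.}\tag{1}$$

We now use progress measures [15]. Order the vectors $\alpha=(\alpha_{d-1},\dots,\alpha_3,\alpha_1)$ of natural numbers lexicographically, and let $\alpha|_q$ be $\alpha$ without its entries of index below $q$. Write $\alpha\unrhd_q\beta$ if $\alpha|_q\ge\beta|_q$, where the inequality must be strict for odd $q$. Then
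$$\alpha\unrhd_q\beta\unrhd_{q'}\gamma\quad\text{implies}\quad\alpha\unrhd_{\max(q,q')}\gamma.\tag{2}$$
Moreover, $\alpha\unrhd_q\beta$ remains true if $\alpha$ is increased or $\beta$ is decreased.

Part (b) of the next lemma is the reason why directions of arcs do not matter.

**Lemma 3.5.** *There are a positional strategy $\sigma$ of Player $\circ$ and vectors $\mu(v)$, for $v\in W_\circ$, with the following properties.*

(a) *If $(u,v)\in E$, $u\in W_\circ$, and either $u\in V_\square$ or $v=\sigma(u)$, then $v\in W_\circ$ and $\mu(u)\unrhd_{\pi(u,v)}\mu(v)$.*

(b) *If $x\in V_\square\cap W_\circ$ and $xy$ is an edge of $I(P)$, then $y\in W_\circ$ and $\mu(x)\ge\mu(y)$.*

*Proof.* Take a positional strategy that wins on $W_\circ$. For odd $p$, let $\mu(v)_p$ be the largest number of arcs of priority $p$ on a walk from $v$ that conforms to this strategy and has no priority above $p$. Such a walk repeats no arc of priority $p$, so this number is at most $m$. These vectors satisfy (a).

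Among all pairs $(\sigma,\mu)$ that satisfy (a) and have entries at most $m$, choose one with pointwise minimal $\mu$. Let $x,y$ be as in (b). If $(x,y)\in E$, then this arc has odd priority by (1), and (a) gives the claim.

If $(y,x)\in E$, then $y\in W_\circ$. Suppose that $\mu(y)>\mu(x)$, and put $\sigma(y):=x$ and $\mu(y):=\mu(x)$. The arc $(y,x)$ satisfies (a) because its priority is even, and the arcs entering $y$ still satisfy (a). This contradicts minimality. □

By (a) and (2), all cycles in $W_\circ$ that conform to $\sigma$ are good for $\circ$. Thus $\sigma$ wins on $W_\circ$.

## 4 Lap Games

For $x\in V_\square$, let $N(x)\subseteq V_\circ$ be its neighbourhood **in the guard $H$**. Let $B$ be the least power of two with $B\ge\max(8,n+1)$. As in [14], give priority $q$ the weight
$$w(q)=(-B)^q.$$
A non-empty sum of at most $n$ weights is non-zero. It is positive exactly if its largest priority is even.

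### 4.1 Cutting Plays into Laps

In the next game either player may end the play in exchange for an estimate of its future. Fearnley and Schewe [9] use a related device for tree-width.

**Definition 4.1.** *Let $t:V_\circ\to\mathbb R$. The lap game for $t$ is played on the digraph of $P$. Its record $q$ is the largest priority of an arc traversed so far, and is $1$ initially. Instead of moving, the owner of the current vertex may stop:*

- *Player $\circ$ may stop at $y\in V_\circ$, with payoff $t(y)+w(q)$.*
- *Player $\square$ may stop at $x\in V_\square$ by naming some $y\in N(x)$, with payoff $t(y)+w(q)$.*

*An infinite play has payoff $-\infty$ if it eventually stays in $V_\circ$, and $+\infty$ otherwise. Player $\circ$ maximises the payoff. We write $Z_t(v)$ for the value of the game started at $v$.*

There are finitely many payoffs, and exceeding a given threshold is an $\omega$-regular objective. So the value exists and both players have optimal strategies. The plays do not depend on $t$. Hence $Z_t(v)$ is a fixed expression built with $\max$ and $\min$ from the terms $t(y)+w(q)$ and $\pm\infty$. In particular, it is monotone in $t$.

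Call a strategy of Player $\circ$ *prompt* if no play conforming to it visits both $V_\circ$ and $V_\square$ infinitely often.

**Lemma 4.2.** *From every vertex, Player $\circ$ has a prompt optimal strategy.*

*Proof.* She follows an optimal strategy, but stops as soon as Player $\square$ has used an arc $(x,y)$ with $y\in N(x)$ that does not increase the record. He could have obtained the same payoff by stopping at $x$ and naming $y$. So the modified strategy is still optimal.

Suppose that a conforming play visits both sides infinitely often. The arcs it uses infinitely often form a strongly connected digraph, which contains a simple cycle meeting both sides. Since $H$ is a guard, some arc $(x,y)$ with $y\in N(x)$ is used infinitely often. The record is eventually constant, so she would have stopped. □

### 4.2 Solving Lap Games

Fix a threshold $\tau$. For $y\in V_\circ$, the records $q\in\{1,\dots,d\}$ with $t(y)+w(q)>\tau$ form a final segment of the sequence $d-1,\dots,3,1,2,4,\dots,d$. Therefore there is a number $e(y)\in\{1,\dots,d+1\}$ such that
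$$t(y)+w(q)>\tau\iff\max(q,e(y))\text{ is even}.\tag{3}$$
Explicitly, $e(y)=p-1$ if the segment starts at an even $p$, $e(y)=p+1$ if it starts at an odd $p$, and $e(y)=d+1$ if it is empty. Binary search finds these numbers with $O(\log d)$ comparisons for each distinct value of $t$.

**Lemma 4.3.** *Given the numbers $e(y)$, the set $\{v\mid Z_t(v)>\tau\}$ can be computed by a Las Vegas algorithm in expected time $O(m\log^4n)$.*

*Proof.* Add a sink that belongs to neither player. Represent each way of stopping by an arc to the sink, with priority $e(y)$ if the payoff refers to $t(y)$. This adds $O(m)$ arcs. By (3), a stopped play has payoff above $\tau$ exactly if its largest priority is even.

Consider Algorithm 1. It adapts the usual algorithm for weak parity games [5] so that neither player can profit from staying on their own vertices forever. Initially all arcs are *alive*. A *way out* of $v\in V_i$ is a path of living arcs from $v$ to a vertex outside $V_i$, possibly the sink, whose other vertices all lie in $V_i$.

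---

**Algorithm 1:** Labelling the vertices of a lap game.

**for** $q=d+3$ **down to** $1$ **do**
$\quad$ $i\leftarrow$ the player favoured by $q$
$\quad$ kill all living arcs of priority $q$
$\quad$ **while** some unlabelled vertex $v$ satisfies one of
$\qquad$ (R1) $v\in V_i$ and an arc leaving $v$ was killed in this stage,
$\qquad$ (R2) $v\in V_{\bar i}$ and $v$ has no way out,
$\quad$ **do** set $\ell(v)\leftarrow q$ and kill all living arcs entering $v$

---

Consider a stage that favours $i$. At its end, every unlabelled vertex of $V_{\bar i}$ has a way out. An unlabelled vertex of $V_i$ keeps any way out that it had, because otherwise (R1) would have propagated back along this path. Thus, from the end of the second stage on, every unlabelled vertex has a way out between stages. No arc survives the last stage, so all vertices of $V$ get a label.

Give the sink the label $0$. An arc $(u,v)$ is then killed in stage $\max(\pi(u,v),\ell(v))$, which we call its *height*.

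**Claim.** *If $\ell(v)$ favours $i$, then Player $i$ can ensure from $v$ that the play does not eventually stay in $V_i$, and that its largest priority favours $i$ if it reaches the sink.*

At $u\in V_i$, Player $i$ moves as follows. If $\ell(u)$ favours $i$, the player takes the arc that triggered (R1), which has height $\ell(u)$. If $\ell(u)\le d+1$ favours $\bar i$, the player takes the first arc of a shortest way out at the start of stage $\ell(u)$. This arc has height at most $\ell(u)$.

We show that $\max(\rho,\ell(u))$ always favours $i$, where $u$ is the current vertex and $\rho$ is the record, now counting arcs to the sink. Since $\rho\le d+1$, this also shows that the strategy is defined whenever it is needed. The invariant holds initially. An arc of height $h$ changes the quantity to $\max(\rho,h)$, which still favours $i$ in either of two cases:

- (A) $h\ge\ell(u)$ and $h$ favours $i$;
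- (B) $h\le\ell(u)$ and $\ell(u)$ favours $\bar i$.

The arcs chosen by Player $i$ are of these types. Consider an arc of height $h$ leaving $u\in V_{\bar i}$. If $h>\ell(u)$, then $h$ favours $i$, since otherwise (R1) would have labelled $u$ in stage $h$. If $h=\ell(u)$, one of the two cases applies. If $h<\ell(u)$, then the arc is alive at the end of stage $\ell(u)$. Should that stage favour $i$, the head of the arc lies outside $V_{\bar i}$ or has a way out, so (R2) could not have labelled $u$. Hence (B) applies. This proves the invariant, and with it the assertion about the sink.

Suppose that the chosen arcs form a cycle inside $V_i$. Labels do not increase along them, so all its vertices have the same label $q$. If $q$ favours $\bar i$, the length of a shortest way out decreases along the cycle, which is impossible. If $q$ favours $i$, each arc of the cycle has priority at most $q$, and either has priority $q$ or leads to a vertex labelled earlier. So the cycle is good for $i$, although $P$ is reduced. This proves the claim.

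If $\ell(v)$ is even, the claim gives $Z_t(v)>\tau$. If $\ell(v)$ is odd, play the strategy of $\square$ from the claim against a prompt optimal strategy of $\circ$. The play either stops with payoff at most $\tau$ or eventually stays in $V_\circ$. Thus $Z_t(v)\le\tau$.

To implement (R2), keep one structure from Theorem 2.3 for each player. It contains the living arcs that start at this player's vertices, with all other vertices merged into one target. After a deletion, the vertices that have just lost their last way out are found by a backward search through such vertices, starting at the tail of the deleted arc. These searches take $O(m)$ queries in total. The deletions depend only on exact answers, and hence not on the random bits. All other work is linear. □

## 5 Solving Games of Small Interaction Rank

### 5.1 A Family of Fixed Points

Put $X=\{x\in V_\square\mid N(x)\ne\emptyset\}$ and $M=B^{d+2}$, so that $(n+1)B^d\le M/8$. Write $[z]=\min(M,\max(0,z))$. For $t:V_\circ\to\mathbb R$ and $x\in X$, let
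$$G(t)_x=\Big[\min_{y\in N(x)}Z_t(y)\Big].$$
For $R\subseteq X$ and $a\in\mathbb R^R$, define
$$t_a(y)=\max\big(\{0\}\cup\{a_x\mid x\in R,\ y\in N(x)\}\big),\qquad F_R(a)=G(t_a)|_R.$$
Thus each $x\in R$ offers one common estimate $a_x$ to all its neighbours. Every coordinate of $F_R$ is built with $\max$ and $\min$ from terms $a_{x'}+w(q)$, integer constants and $\pm\infty$. Consequently $F_R$ is monotone, and $F_R(a+\delta)\le F_R(a)+\delta$ for every scalar $\delta\ge0$.

**Lemma 5.1.** *Let $R\subseteq X$.*

(a) *If $a,b\in[0,M]^R$ satisfy $a\le F_R(a)$ and $F_R(b)\le b$, then $a\le b$.*

(b) *The map $F_R$ has a unique fixed point $a^R$. Each of its entries is obtained from $0$ or $M$ by adding at most $|R|$ weights.*

*Proof.* (a) Suppose that $\delta=\max_x(a_x-b_x)>0$, and let $x$ attain this maximum. Then $a_x>0$ and $b_x<M$. So some $y_0\in N(x)$ satisfies $Z_{t_a}(y_0)\ge a_x$ and $Z_{t_b}(y_0)\le b_x$.

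From $y_0$, play an optimal strategy of $\circ$ for $t_a$ against an optimal strategy of $\square$ for $t_b$. Neither infinite payoff is possible. The play therefore stops with some $y$ and $q$ such that
$$t_a(y)+w(q)\ge a_x,\qquad t_b(y)+w(q)\le b_x.$$
In particular $t_a(y)\ge t_b(y)+\delta>0$, so $t_a(y)=a_{x'}$ for some $x'\in R$ with $y\in N(x')$. Since $t_b(y)\ge b_{x'}$, we get
$$\delta\ge a_{x'}-b_{x'}\ge t_a(y)-t_b(y)\ge\delta.$$
Hence all these inequalities are tight. The vertex $x'$ also attains $\delta$, and $a_x=a_{x'}+w(q)$. Repeating the argument until a vertex recurs gives a non-empty sum of at most $n$ weights that equals zero, a contradiction.

(b) The monotone map $F_R$ sends $\{0,\dots,M\}^R$ to itself, so it has a fixed point. This is unique by (a). An entry other than $0$ and $M$ equals $w(q)$ or $a^R_{x'}+w(q)$ for some $q$ and $x'$. As in (a), following these equations never returns to a vertex. □

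We write $t^R$ for $t_{a^R}$. The fixed point for $R=X$ solves the game.

**Lemma 5.2.** *For $t=t^X$ we have $W_\circ=\{v\mid Z_t(v)>M/2\}$.*

*Proof.* Let $Z_t(v)>M/2$. Call $y\in V_\circ$ *high* if $t(y)>M/2$. By Lemma 5.1(b), every value of $t$ is within $nB^d$ of $0$ or of $M$. So if Player $\circ$ stops with payoff above $M/2$, she is at a high vertex. If $y$ is high, then $t(y)=a^X_x=G(t)_x>0$ for some $x$ with $y\in N(x)$. Hence $Z_t(y)\ge t(y)$.

In the parity game, Player $\circ$ follows a prompt optimal lap strategy from $v$. Whenever it tells her to stop, she starts a new lap at the current vertex, again with a prompt optimal strategy. Every lap after the first starts at a high vertex $y$. It contains at least one move, because stopping at once would yield only $t(y)+w(1)<t(y)$.

If some lap is infinite, it eventually stays in $V_\square$. She then wins because $P$ is reduced. Otherwise the laps after the first start at high vertices $y_1,y_2,\dots$ and have largest priorities $q_1,q_2,\dots$, where
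$$t(y_j)\le t(y_{j+1})+w(q_j).$$
Consider the digraph with the arcs $(y_j,y_{j+1})$ of priority $q_j$. Each of its simple cycles has non-negative weight, and so is good for $\circ$. Again she wins, and $v\in W_\circ$.

For the converse, take $\sigma$ and $\mu$ from Lemma 3.5. Let $\Gamma$ be the digraph on $X\cap W_\circ$ that has an arc $(x,x')$ of weight $w(q)$ whenever $1\le q\le d$ and $\mu(x)\unrhd_q\mu(x')$. By (2), no cycle of $\Gamma$ has an odd largest priority. So its simple cycles have positive weight.

For $x\in X\cap W_\circ$, let $a_x$ be $M$ plus the least weight of a path in $\Gamma$ starting at $x$, allowing the empty path. Put $a_x=0$ on the rest of $X$. On $X\cap W_\circ$ we have $M-nB^d\le a_x\le M$, and every arc of $\Gamma$ satisfies $a_x\le a_{x'}+w(q)$.

In the lap game for $t_a$, started in $W_\circ$, let Player $\circ$ follow $\sigma$ and never stop. The play cannot eventually stay in $V_\circ$, because $\sigma$ is winning and $P$ is reduced. So either the payoff is $+\infty$, or Player $\square$ stops at some $x'\in X\cap W_\circ$ with some record $q$. In the latter case the payoff is at least $a_{x'}+w(q)>M/2$. Thus $Z_{t_a}>M/2$ on $W_\circ$.

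Suppose that the play starts at $y\in N(x)$, where $x\in X\cap W_\circ$. Then $y\in W_\circ$, and at least one move is made before Player $\square$ stops. Lemma 3.5 and (2) give
$$\mu(x)\ge\mu(y)\unrhd_q\mu(x').$$
So $(x,x')$ is an arc of $\Gamma$ with weight $w(q)$, and the payoff is at least $a_x$. This proves $a\le F_X(a)$. Lemma 5.1(a) yields $a\le a^X$, and therefore $Z_t\ge Z_{t_a}>M/2$ on $W_\circ$. □

### 5.2 Few Vertices Determine the Fixed Point

Call $x\in X$ a *violator* of $t$ if $G(t)_x>\min_{y\in N(x)}t(y)$. Let $k=\operatorname{tr}(H)$.

**Lemma 5.3.** *Let $R,S\subseteq X$.*

(a) *The set $R$ contains no violator of $t^R$.*

(b) *If $S$ contains no violator of $t^R$, then $t^S\le t^R$. In particular, $S\subseteq R$ implies $t^S\le t^R$.*

(c) *There is a set $R_0\subseteq R$ with $|R_0|\le k$ and $t^{R_0}=t^R$.*

*Proof.* (a) For $x\in R$ and $y\in N(x)$ we have $G(t^R)_x=a^R_x\le t^R(y)$.

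(b) Define $b\in[0,M]^S$ by $b_x=\min_{y\in N(x)}t^R(y)$. Then $t_b\le t^R$, so $F_S(b)\le G(t^R)|_S\le b$. By Lemma 5.1(a), $a^S\le b$. Hence $t^S\le t_b\le t^R$.

(c) List $R$ in order of non-increasing $a^R_x$. Keep a vertex if it has a neighbour that is adjacent to no earlier vertex of the list. The kept vertices and these neighbours form a triangular matching, so the set $R_0$ of kept vertices has size at most $k$.

For each $y$ with a neighbour in $R$, the first such neighbour is kept. Thus $a=a^R|_{R_0}$ satisfies $t_a=t^R$. It follows that $F_{R_0}(a)=a$, and so $t^{R_0}=t^R$. □

By (a) and (b), $t^R=t^X$ holds exactly if $t^R$ has no violators.

**Lemma 5.4.** *If $|R|=r\ge1$, then $t^R$, its violators and the set $\{v\mid Z_{t^R}(v)>M/2\}$ can be computed by a Las Vegas algorithm in expected time $m\,((r+1)\log n)^{O(1)}$.*

*Proof.* Write $a^*=a^R$ and $F=F_R$. As in [1], we enclose $a^*$ between strict bounds that are used only in the analysis.

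Draw an arc from $x$ to $x'$ in $R$ if $a^*_x=a^*_{x'}+w(q)$ for some $q$. This digraph is acyclic. Let $h_x\in\{1,\dots,r\}$ be the number of vertices on a longest path starting at $x$. Let $Q$ be the least power of two with $Q\ge4r$, and put $a^\pm=a^*\pm h/Q$.

The number $F(a^\pm)_x$ is the value of one term in the expression for $F_x$, and it lies within $1/4$ of $a^*_x$. At $a^*$, this term has an integer value within $1/2$ of $a_x^*$, so that value is $a^*_x$. The term is therefore either constant or of the form $a_{x'}+w(q)$ with $h_{x'}<h_x$. Hence $|F(a^\pm)_x-a^*_x|<h_x/Q$, and in every coordinate
$$a^-<F(a^-),\qquad F(a^+)<a^+.$$

For $p\in\mathbb Z^R$ put $a=p/Q$. Let $L_x(p)=1$ if $F(a)_x>a_x$, and $L_x(p)=-1$ otherwise. Suppose that $a^-_x-a_x=\delta\ge0$ is the largest entry of $a^--a$. Then
$$F(a)_x\ge F(a^-)_x-\delta>a^-_x-\delta=a_x.$$
So $(1,Qa^-)$ is consistent with $L$. Symmetrically, so is $(-1,Qa^+)$.

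By Lemma 5.1(b), the entries of $Qa^\pm$ are $(J,2r+1)$-sparse for $J=\log_2(QM)=O(n\log n)$. Theorem 2.2 therefore returns $p$ with $|p_x-Qa^*_x|\le r$ for all $x$, using time and queries polynomial in $r$ and $\log n$. Rounding $p_x/Q$ gives $a^*_x$. This affects only the terms of $p_x$ with exponent below $\log_2Q$, so the representation stays short.

To answer a query, sort the entries of $a$ and store $t_a$ as pointers to its at most $r+1$ values. We have $F(a)_x>a_x$ exactly if $a_x<0$, or if $a_x<M$ and $Z_{t_a}>a_x$ on $N(x)$. So $r$ applications of Lemma 4.3 suffice.

Finally, put $s_x=\min_{y\in N(x)}t^R(y)$. The vertex $x$ is a violator exactly if $s_x<M$ and $Z_{t^R}>s_x$ on $N(x)$. There are at most $r+1$ distinct numbers $s_x$. We apply Lemma 4.3 to each of them and to $M/2$. □

### 5.3 Finding the Vertices by Sampling

Algorithm 2 is Clarkson's reweighting scheme [6], and we analyse it by the sampling argument of [6, 11]. Games have been treated as LP-type problems before [13]. There the dimension grows with the number of vertices, whereas Lemma 5.3(c) bounds it by $k$.

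---

**Algorithm 2:** Solving a reduced game with $X\neq\emptyset$.

**for** $\kappa=1,2,4,\dots$ **do**
$\quad$ $\omega(x)\leftarrow1$ for all $x\in X$
$\quad$ **repeat** $24\kappa\lceil\ln n\rceil$ **times**
$\qquad$ draw $6\kappa^2$ vertices of $X$ independently, with probabilities proportional to $\omega$
$\qquad$ $R\leftarrow$ the set of vertices drawn
$\qquad$ $Y\leftarrow$ the set of violators of $t^R$
$\qquad$ **if** $Y=\emptyset$ **then return** $W_\circ=\{v\mid Z_{t^R}(v)>M/2\}$ and $W_\square=V\setminus W_\circ$
$\qquad$ **if** $\omega(Y)\le\omega(X)/(3\kappa)$ **then** double $\omega(x)$ for all $x\in Y$

---

*Proof of Theorem 3.3.* By Lemma 3.4 we may assume that $P$ is reduced. If $X=\emptyset$, then $t^X=0$, and Lemmas 4.3 and 5.2 solve the game. Otherwise we run Algorithm 2. It returns only when $t^R=t^X$, so its answer is correct by Lemma 5.2.

Consider a round with $\kappa\ge k$, and put $r=6\kappa^2$. The expectation of $\omega(Y)/\omega(X)$ is the probability that one further draw is a violator. By Lemma 5.3(a), adding a violator to $R$ changes $t^R$. By parts (b) and (c), among any $r+1$ draws there are at most $k$ whose omission changes this function. The draws are exchangeable, so the expectation is at most $k/(r+1)<1/(6\kappa)$. By Markov's inequality, $\omega(Y)\le\omega(X)/(3\kappa)$ holds with probability at least $1/2$, whatever happened in earlier rounds.

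Fix $S\subseteq X$ with $|S|\le k$ and $t^S=t^X$. If $Y\ne\emptyset$, then $t^R\le t^X$ and $t^R\ne t^X$, so $Y$ meets $S$ by Lemma 5.3(b). After $j$ doublings we therefore have
$$2^{j/\kappa}\le\omega(X)\le n\,e^{j/(3\kappa)},$$
which gives $j<3\kappa\ln n$. By Hoeffding's inequality, the algorithm completes all rounds for this value of $\kappa$ without returning with probability at most $e^{-\kappa}$.

By Lemma 5.4, the rounds for any one value of $\kappa$ take expected time $m\,((\kappa+1)\log n)^{O(1)}$. A value $\kappa\ge2k$ is reached with probability at most $e^{-\kappa/2}$. Summing over $\kappa$ gives the bound. □

## 6 Graph Operations and Graph Classes

A *join* of two disjoint games [8] adds arcs between them, at least one for each pair of vertices that lie in different games and have different owners. A *weak tournament* is a game whose interaction graph is complete bipartite, so its interaction rank is at most 1. To *substitute* single-player games into an undirected graph, we replace each node by such a game and join the games at adjacent nodes.

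**Lemma 6.1.** *The interaction rank is at most*

1. *$2$ for a game on a biorientation of a complete multipartite graph;*
2. *$k+2$ for a game built by any number of joins from games of interaction rank at most $k$;*
3. *$k+s$ after adding $s$ vertices to a game of interaction rank $k$;*
4. *$k'+k''+s$ after pasting games of interaction ranks $k'$ and $k''$ along $s$ vertices;*
5. *$s/2$ after substituting single-player games into a graph with $s$ nodes.*

*Proof.* Let $x_1y_1,\dots,x_\ell y_\ell$ be a triangular matching with $\ell\ge1$. The vertex $x_1$ is not adjacent to $y_2,\dots,y_\ell$, and $y_\ell$ is not adjacent to $x_1,\dots,x_{\ell-1}$. So in the first two cases, the pairs with indices $2,\dots,\ell-1$ all lie in one part of the graph or in one of the joined games. This proves 1 and 2.

Deleting a vertex destroys at most one pair, which gives 3. After deleting the $s$ shared vertices in 4, each remaining pair lies within one of the two games.

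In 5, vertices from the same node have the same neighbours in the interaction graph. For $i<j$, the vertex $y_j$ distinguishes $x_i$ from $x_j$, and $x_i$ distinguishes $y_i$ from $y_j$. Hence the $2\ell$ vertices come from different nodes. □

Theorem 3.3 applies to all these games without being told how they were built. Substitution into trees is the subject of the closing question of [8]. Polynomial time for that class now follows from [20]. Part 5 gives expected time $m\,((s+2)\log n)^{O(1)}$ for a tree with $s$ nodes, whatever its depth.

Other guards give further classes.

**Corollary 6.2.** *A parity game can be solved in expected time $m\,((k+2)\log n)^{O(1)}$ if its adjacency matrix has rank at most $k$ over some field, or if a set of $k$ vertices meeting all its cycles is given.*

*Proof.* In the first case, let $H$ consist of the pairs $xy$ with $(x,y)\in E\cap(V_\square\times V_\circ)$. This is a guard. A triangular matching in it gives a non-singular submatrix of the adjacency matrix, so $\operatorname{tr}(H)\le k$.

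In the second case, redirect all arcs entering a given vertex $v$ to a new vertex $x_v\in V_\square$. Add a path $x_v,y_v,v$ through a new vertex $y_v\in V_\circ$, and give both new vertices priority $0$. The winners do not change, and the $k$ edges $x_vy_v$ form a guard. □

In the next result, the owners, directions and priorities may all be chosen by an adversary who has seen the random graph.

**Corollary 6.3.** *Let $G$ be a random graph on $n$ vertices with edge probability $p>0$. With probability at least $1-1/n$, every parity game on these vertices whose underlying undirected graph contains $G$ has interaction rank $O(p^{-1}\log n)$. In particular, for almost every graph, all parity games on all its biorientations can be solved in expected time $m\log^{O(1)}n$.*

*Proof.* Let $s=\lceil3p^{-1}\ln n\rceil$. The probability that $G$ has two disjoint sets of size $s$ with no edge between them is at most $n^{2s}e^{-ps^2}\le n^{-s}$. A triangular matching of size $2s$ would provide two such sets, namely $\{x_1,\dots,x_s\}$ and $\{y_{s+1},\dots,y_{2s}\}$. For the last statement take $p=1/2$. □

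Finally we describe the classes of interaction graphs that are covered. The *half graph* of order $s$ has the edges $x_iy_j$ for $1\le j\le i\le s$.

**Corollary 6.4.** *Let $\mathcal H$ be a class of bipartite graphs closed under induced subgraphs, and let $\mathcal C$ be the class of all games $P$ with $I(P)\in\mathcal H$.*

1. *If $\mathcal H$ omits some matching and some half graph, then the games in $\mathcal C$ can be solved in expected time $m\log^{O(1)}n$.*
2. *If $\mathcal H$ contains all matchings, then solving arbitrary parity games reduces in linear time to solving games in $\mathcal C$.*
3. *If $\mathcal H$ is also closed under adding edges between the two sides, then either $\mathcal C$ contains all games or the bound in 1 holds.*

*Proof.* In a triangular matching, colour each pair $j<i$ according to whether $x_iy_j$ is an edge. By Ramsey's theorem, a large triangular matching contains a large induced matching or a large induced half graph. So in case 1 the triangular rank is bounded on $\mathcal H$.

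For 2, replace every arc $(u,v)$ between different players by a path $u,u',v',v$. Here $u'$ and $v'$ are new vertices of priority $0$ with the owners of $u$ and $v$, respectively. The new interaction graph is an induced subgraph of a matching.

In 3, if $\mathcal H$ omits some bipartite graph, then it omits the edgeless graph with $s$ vertices on each side, for some $s$. The triangular rank is then less than $2s$. □

## 7 Conclusions

We showed that parity games can be solved in expected time near-linear in their size and polynomial in their interaction rank. Joins and added vertices, which multiply the running times in [8] by powers of $n$, change this parameter only additively.

Corollary 6.4 leaves one case open: classes that omit a matching but contain all half graphs. In a half graph the neighbourhoods form a long chain, so the argument of Lemma 5.3(c) does not give a small set. We do not know whether such games can be solved in near-linear time. The same question remains open for substitution into trees with many nodes. It would also be useful to have a deterministic algorithm, and one with a small exponent of $k$.
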